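\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The mean absolute deviation of sums of classical discrete variables:\\
complete expansions with explicit remainders,\\
and enveloping at every mean for the four classical laws}
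\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every finite sum or difference of independent binomial, Poisson, negative binomial and
hypergeometric variables, we give a complete expansion of the mean absolute deviation with an
explicit error bound at every order. If there is no negative binomial summand, the error after $M$
terms, relative to the leading factor, is at most $4(2M-1)!!/(2\sigma)^{2M}$, where $\sigma^2$ is the
variance, and the scale $2\sigma$ is best possible. For the four laws themselves we improve the
logarithmic expansions of Elezovi\'c in two ways. We bound the remainder uniformly over all
parameters, with the best constant at every odd order from the third on; this matches the expansions
across their degenerations. We also show that a regrouping of the series envelops its function at
every mean. Enveloping was known only at integer means.
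\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be an integer-valued random variable with mean $\mu$ and variance $\sigma^2$, and put
\[
\nu=\lceil\mu\rceil,\qquad h=\nu-\mu\in[0,1).
\]
When $X$ is binomial, Poisson, negative binomial or hypergeometric, its \emph{mean absolute
deviation} $\E|X-\mu|$ is an explicit multiple of $\Pr\{X=\nu\}$. The binomial case goes back to
De~Moivre; see Diaconis and Zabell~\cite{dz}.

From these closed forms Elezovi\'c derived complete asymptotic expansions of $\log\E|X-\mu|$, first
for the binomial law~\cite{el_bin} and then for the other three~\cite{el}. The coefficients are
Bernoulli polynomials in $h$, and at $h=0$ the series are \emph{enveloping}: the value lies between
any two consecutive partial sums. Three restrictions remain. The method needs a closed form, which
is generally lost when two such variables are added. The error constants are unspecified and require
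the proportions to stay in compact sets, so that the uniform matching of the four expansions is left
open in \cite[Remark~5.2 and \S8]{el}. Finally, the enveloping theorems need an integer mean. We
address these restrictions in turn.

The first result concerns \emph{classical sums}, by which we mean finite sums and differences of
independent variables of the four laws, with arbitrary parameters. For each of them and every $M\ge1$,
\begin{equation}\label{eq:main}
\Biggl|\frac{\E|X-\mu|}{\sqrt{2\sigma^2/\pi}}-\sum_{n=0}^{M-1}\frac{d_n}{\sigma^{2n}}\Biggr|
\le\frac{4\,(2M-1)!!}{(\rho\sigma)^{2M}}
\end{equation}
(Theorem~\ref{thm:main}). The $d_n$ are explicit combinations of Bernoulli polynomials. Without
negative binomial summands $\rho=2$, and this value cannot be increased. With them, $\rho$ is the
explicit number in \eqref{eq:rho}. The proof rests on an exact integral representation, which also
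gives, for every classical sum,
\begin{equation}\label{eq:gauss}
\E|X-\mu|<\sqrt{\frac2\pi\bigl(\sigma^2+h(1-h)\bigr)}.
\end{equation}

The second result is a sharper estimate for the four laws. Let $\LL$ be the logarithm of the
normalised mean absolute deviation, and let $\sum_ma_m(h)$ be its series from \cite{el_bin,el}, with
the powers of the large parameter included in the terms. For all parameters and all $M\ge2$,
\begin{equation}\label{eq:uniform}
\Bigl|\LL-\sum_{m=1}^{M-1}a_m(h)\Bigr|\le\frac{C_M}{V^M},
\qquad C_M=\frac{2\,(M-1)!\,\zeta(M+1)}{(2\pi)^{M+1}}
\end{equation}
(Theorem~\ref{thm:uniform}). Here $V$ is $Npq$, $\lambda$, $rq$ and $nK(N-K)(N-n)/N^3$, respectively.
The estimate passes intact through the degenerations that connect the laws, and for odd $M$ its
constant is best possible in each family (Proposition~\ref{prop:match}).

The third result removes the integer mean from the enveloping theorems. For each of the four laws
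there is an explicit $\omega\in\{0,1\}$, determined by $h$ and the sign of the skewness, such that
\begin{equation}\label{eq:envelope}
(-1)^M(\LL-T_M)>0\quad(M\ge1),\qquad
T_M:=\sum_{m=1}^{2M-1+\omega}a_m(h)-a_{2M-1}(0)
\end{equation}
(Theorem~\ref{thm:envelope}). The case $h=0$ gives the enveloping theorems of \cite{el_bin,el}.

Earlier work is discussed further in Section~\ref{sec:conclusion}. Steepest descent, the area theorem
and the integral for the shifted Stirling remainder are known tools. The main new step is
Proposition~\ref{prop:disc}, which shows that the steepest-descent change of variable is univalent in
a disc whose radius does not depend on the number of summands.

\section{Preliminaries}\label{sec:prelim}

The Bernoulli polynomials are defined by $se^{ts}/(e^s-1)=\sum_{j\ge0}B_j(t)s^j/j!$, and $B_j=B_j(0)$.
We write $q=1-p$, $P(k)=\Pr\{X=k\}$ and $(-1)!!=1$. The law $\NB(r,p)$ has
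$P(k)=\binom{k+r-1}{k}p^rq^k$ with real $r>0$, and $\Hyp(N,K,n)$ has
$P(k)=\binom Kk\binom{N-K}{n-k}/\binom Nn$. All laws are non-degenerate: $0<p<1$, $\lambda>0$, and
$1\le K,n\le N-1$.

Three known results are used without proof. The first is the set of classical closed forms
\begin{equation}\label{eq:closed}
\E|X-\mu|=2\nu P(\nu)\times
\Bigl(q,\quad 1,\quad \frac1p,\quad \frac{\nu+N-K-n}{N}\Bigr)
\end{equation}
for $\Bin(N,p)$, $\Poi(\lambda)$, $\NB(r,p)$ and $\Hyp(N,K,n)$, respectively; see
\cite[Theorem~3.1]{el} for a proof and the attributions. The second is that a hypergeometric variable
is distributed as an integer plus a sum of independent Bernoulli variables~\cite{vm}. The third is
the area theorem \cite[Ch.~2]{duren}: if $\tau^{-1}+\sum_{k\ge0}b_k\tau^k$ is holomorphic and
injective in $0<|\tau|<\rho$, then
\begin{equation}\label{eq:area}
\sum_{k\ge1}k\,|b_k|^2\rho^{2k+2}\le1 .
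\end{equation}

We also need three lemmas. In the strip $|\Im s|<\pi$ put
\begin{equation}\label{eq:wF}
w=\xi+iy=\frac1{1-e^s},\qquad F(s)=\frac{e^{(1-h)s}}{1-e^s}.
\end{equation}
The map $s\mapsto w$ sends the strip conformally onto $\widehat\C\setminus[0,1]$. It preserves the
sign of the imaginary part, and $ds=dw/(w(w-1))$. In the variable $w$, the function $F$ is the
tilted-slit map of Loewner theory~\cite{lawler}, and the next proof uses its Loewner flow.

\begin{lemma}\label{lem:slit}
Let $0\le h<1$. Then $F$ is injective in the strip $|\Im s|<\pi$, and
\[
y\le\Im F(s)\le\sqrt{y^2+h(1-h)}\qquad(0<\Im s<\pi).
\]
\end{lemma}

\begin{proof}
For $\Im w>0$ let $F_t(w)=w^h(w-t)^{1-h}$, with principal powers. Then $F_0(w)=w$ and $F_1(w)=F(s)$.
Logarithmic differentiation shows that $F_t(w_t)$ is constant along solutions of
\[
\dot w_t=\frac{(1-h)w_t}{w_t-ht}.
\]
Along such a solution $y_t=\Im w_t$ satisfies
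\[
\frac{d}{dt}\,y_t^2=-2h(1-h)t\,\frac{y_t^2}{|w_t-ht|^2}\in[-2h(1-h)t,\,0].
\]
Start from $w_1=w$ and let $t$ decrease. Since $y_t\ge y$, the velocity is bounded, so the solution
exists down to $t=0$, where $w_0=F(s)$. Integrating the last display gives the inequalities.
Uniqueness of solutions gives injectivity in the upper half of the strip, and the lower half follows
by conjugation. On the real axis $F$ has the sign of $-s$, and
\begin{equation}\label{eq:Fprime}
F'(s)=\frac{e^{(1-h)s}(1-h+he^s)}{(1-e^s)^2}
\end{equation}
is positive. So $F$ is injective there too.
\end{proof}

The second lemma is a quantitative form of Fej\'er's Tauberian argument.

\begin{lemma}\label{lem:tauber}
Suppose that $0\le\psi(u)\le\sqrt{1+u}$ for all $u\ge0$, and that $\psi(u)=\sum_{n\ge0}\psi_nu^n$ for
$0\le u<1$, with $\psi_0=1$ and $\sum_{n\ge1}(2n-1)\psi_n^2\le1$. Then
\[
\Bigl|\psi(u)-\sum_{n<M}\psi_nu^n\Bigr|\le4u^M\qquad(u\ge0,\ M\ge1).
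\]
\end{lemma}

\begin{proof}
Let $m\ge2$ and $u=1-1/m$. By the Cauchy--Schwarz inequality and $1-u^n\le n/m$,
\[
\Bigl|\sum_{n<m}\psi_n-\psi(u)\Bigr|^2
\le\sum_{n=1}^{m-1}\frac{n^2}{m^2(2n-1)}+\frac{u^{2m}}{(2m-1)(1-u^2)}
\le\frac12+\frac{4}{9e^2}<\frac9{16}.
\]
Thus $\sum_{n<m}\psi_n\in[-\frac34,\sqrt2+\frac34]$ for every $m\ge1$. Hence any sum of consecutive
$\psi_n$ with $n\ge1$ has modulus less than $3$. For $u<1$, Abel summation gives
$|\sum_{n\ge M}\psi_nu^n|\le3u^M$. For $u\ge1$ it gives $|\sum_{1\le n<M}\psi_nu^n|\le3u^{M-1}$, while
$|\psi(u)-1|\le u$.
\end{proof}

The third lemma concerns the shifted Binet function $J$, defined for $x>0$ and $0\le h\le1$ by
\begin{equation}\label{eq:J}
\Gamma(x+h)=\sqrt{2\pi}\,x^{x+h-1/2}e^{-x+J(x,h)} .
\end{equation}
Note that $J(x,0)=J(x,1)$. Representations of the following kind underlie the error bounds of
Nemes~\cite{nemes} for a single gamma function. We include a short proof.

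\begin{lemma}\label{lem:binet}
Let $\Lambda_h(t)=-\log(1-e^{2\pi ih-2\pi t})=\sum_{k\ge1}k^{-1}e^{2\pi ikh-2\pi kt}$. Then, for $m\ge1$,
\begin{equation}\label{eq:binet}
J(x,h)=\frac1\pi\Re\int_0^\infty\frac{\Lambda_h(t)}{x-it}\,dt,\qquad
\frac1\pi\Re\int_0^\infty(it)^{m-1}\Lambda_h(t)\,dt=\frac{(-1)^{m+1}B_{m+1}(h)}{m(m+1)} .
\end{equation}
With $C_M$ as in \eqref{eq:uniform}, for every $M\ge1$,
\begin{equation}\label{eq:Jbound}
\Bigl|J(x,h)-\sum_{m=1}^{M-1}\frac{(-1)^{m+1}B_{m+1}(h)}{m(m+1)x^m}\Bigr|\le\frac{C_M}{x^M}.
\end{equation}
\end{lemma}

\begin{proof}
Raabe's integral gives $\int_0^1J(x,h)\,dh=0$. For $k\ge1$, integrate by parts, insert the partial
fraction series of $\Gamma'/\Gamma$, and rotate the path to $u=-it$:
\[
\int_0^1J(x,h)e^{-2\pi ikh}\,dh=-\frac1{2\pi ik}\int_0^\infty\frac{e^{-2\pi iku}}{x+u}\,du
=\frac1{2\pi k}\int_0^\infty\frac{e^{-2\pi kt}}{x-it}\,dt .
\]
These Fourier coefficients are $O(k^{-2})$, and summing the Fourier series gives the first formula.
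The second follows by termwise integration from
$B_{m+1}(h)=-(m+1)!\sum_{k\ne0}(2\pi ik)^{-m-1}e^{2\pi ikh}$. For \eqref{eq:Jbound} use
\[
\Bigl|\frac1{x-it}-\sum_{m=1}^{M-1}\frac{(it)^{m-1}}{x^m}\Bigr|\le\frac{t^{M-1}}{x^M},\qquad
|\Lambda_h|\le\Lambda_0,\qquad \frac1\pi\int_0^\infty t^{M-1}\Lambda_0(t)\,dt=C_M .\qedhere
\]
\end{proof}

\section{The integral representation}\label{sec:integral}

In this section and the next, $X$ is a classical sum. Splitting the binomial and hypergeometric
summands, we write it in law as
\[
X=k_0\pm X_1\pm\dots\pm X_k,\qquad k_0\in\Z,\quad k\ge1,
\]
where the $X_j$ are independent Bernoulli, Poisson or negative binomial variables with variances
$\sigma_j^2>0$. Each summand has a \emph{node} $c_j$. If the sign is plus, the node is $p$ for
$\Bin(1,p)$, $0$ for $\Poi(\lambda)$, and $-q/p$ for $\NB(r,p)$. A minus sign replaces a node $c$ by
$1-c$. Let $I=[\alpha,\beta]$ be the smallest interval containing $0$, $1$ and all the nodes, and put
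\begin{equation}\label{eq:rho}
\ell=\beta-\alpha,\qquad
\rho=\begin{cases}2,&\text{if no summand is negative binomial},\\ 1/\ell,&\text{otherwise.}\end{cases}
\end{equation}
For example, if negative binomial summands occur and all have a plus sign, then $\rho$ is the least
of their parameters $p$.

Let $f(z)=\E z^X$ and $H(s)=\log f(e^s)-\mu s$. The function $f$ is $z^{k_0}$ times a product of factors
\[
q+pz^{\pm1},\qquad e^{\lambda(z^{\pm1}-1)},\qquad p^r(1-qz^{\pm1})^{-r}.
\]
It is therefore holomorphic near $1$ and on $\C\setminus[0,\infty)$, and real on the negative axis.
Differentiating each factor gives, with $w$ as in \eqref{eq:wF},
\begin{equation}\label{eq:Hprime}
H'(s)=\sum_j\frac{\sigma_j^2\,(e^s-1)}{1+c_j(e^s-1)}=\sum_j\frac{\sigma_j^2}{c_j-w}.
\end{equation}
Hence $H$ is holomorphic in the simply connected domain
\[
S=\{s:|\Im s|<\pi,\ w\notin I\},\qquad\text{which contains}\qquad S^+=\{s:0<\Im s<\pi\}.
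\]
All terms of \eqref{eq:Hprime} have imaginary part of the sign of $y$, and for real $s\in S$ they all
have the sign of $s$. Thus
\begin{equation}\label{eq:signs}
\Im H'>0\ \text{ in }S^+,\qquad H'\ne0\ \text{ in }S\setminus\{0\},\qquad H\ge0\ \text{ on }S\cap\R .
\end{equation}

Let $\phi(\tau)=\tau+O(\tau^2)$ be the holomorphic solution near $0$ of
\begin{equation}\label{eq:phi}
H(\phi(\tau))=\tfrac12\sigma^2\tau^2 .
\end{equation}
For small $x>0$ the path of steepest descent $\gamma(x)=\phi(ix)$ lies in $S^+$ and solves
$\gamma'=-\sigma^2x/H'(\gamma)$. Let $(0,x_*)$, $x_*\le\infty$, be the maximal interval of existence
of this solution in $S^+$. On it $H(\gamma(x))=-\sigma^2x^2/2$, and $\Im\gamma$ increases by
\eqref{eq:signs}. Define
\[
\Psi(0)=1,\qquad\Psi(x)=x\,\Im F(\gamma(x))\quad(0<x<x_*),\qquad\Psi(x)=0\quad(x\ge x_*).
\]

\begin{theorem}[A Gaussian average]\label{thm:integral}
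Let $X$ be a classical sum and $Z$ a standard normal variable. Then
\begin{equation}\label{eq:integral}
\E|X-\mu|=\sqrt{\frac{2\sigma^2}{\pi}}\;\E\,\Psi\Bigl(\frac{|Z|}{\sigma}\Bigr),
\qquad 0\le\Psi(x)<\sqrt{1+h(1-h)x^2}\quad(x>0).
\end{equation}
In particular \eqref{eq:gauss} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: the bound on $\Psi$.} For $y>0$, formula \eqref{eq:Hprime} and $|w(w-1)|>y^2$ give
$|dH/dw|<\sigma^2y^{-3}$. Integrating vertically from $w=\infty$, where $H=0$, we get
$|H|<\sigma^2/(2y^2)$. So $y<1/x$ at $\gamma(x)$, and Lemma~\ref{lem:slit} gives the bound.

\emph{Step 2: a contour integral.} Put $U_j=\sum_{m\ge j}(m-\mu)P(m)$, so that $\E|X-\mu|=2U_\nu$.
Since $\E(X-\mu)=0$, the $U_j$ decay at least geometrically as $j\to\pm\infty$. From
$U_j-U_{j+1}=(j-\mu)P(j)$ we obtain
\[
\sum_{j\in\Z}U_jz^j=\frac{z\,(zf'(z)-\mu f(z))}{z-1}
\]
near the unit circle. With $z=e^s$,
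\[
Fe^H=\frac{z^{1-\nu}f(z)}{1-z},\qquad Fe^HH'=\frac{z^{1-\nu}(zf'(z)-\mu f(z))}{1-z}.
\]
Both functions continue holomorphically across the line $\Im s=\pi$ and are real on it. The second is
also holomorphic at $s=0$. Cauchy's formula and symmetry under conjugation give
\begin{equation}\label{eq:contour}
\frac\pi2\,\E|X-\mu|=-\Im\int_0^{i\pi}Fe^HH'\,ds .
\end{equation}

\emph{Step 3: moving the contour.} Fix $x<x_*$. Replace the path in \eqref{eq:contour} by $\gamma$
from $0$ to $\gamma(x)$, then the vertical segment $\Sigma_x$ up to the line $\Im s=\pi$, and then a
segment of that line. The last piece contributes a real number. Integrating by parts on $\Sigma_x$,
\[
\frac\pi2\,\E|X-\mu|=\sigma^2\int_0^xe^{-\sigma^2t^2/2}\Psi(t)\,dt+\mathcal R(x),\qquad
\mathcal R(x)=\Im(Fe^H)(\gamma(x))+\Im\int_{\Sigma_x}e^HF'\,ds .
\]
Since $\Im H'>0$, the real part of $H$ decreases along $\Sigma_x$. Hence
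$|e^H|\le e^{-\sigma^2x^2/2}$ on $\Sigma_x$.

\emph{Step 4: the end of the path.} As $x\uparrow x_*$, the segments $\Sigma_x$ stay in a strip
$0<\theta_0\le\Im s\le\pi$. By \eqref{eq:wF} and \eqref{eq:Fprime}, $F$ and $F'$ are bounded in this
strip, and $\Im F\to0$ and $F'\to0$ uniformly as $|\Re s|\to\infty$. If $x_*=\infty$, then
$\mathcal R(x)=O(e^{-\sigma^2x^2/2})\to0$.

If $x_*<\infty$, then $\gamma$ leaves every compact subset of $S^+$. So along some sequence
$x\uparrow x_*$, either $|\Re\gamma(x)|\to\infty$, or $\gamma(x)$ tends to a point of the line
$\Im s=\pi$. In the first case $\mathcal R(x)\to0$ by the two limits just stated, because
$e^{H(\gamma(x))}$ is real. In the second case the length of $\Sigma_x$ tends to zero and $Fe^H$ tends
to a real value, so again $\mathcal R(x)\to0$.

Since $\Psi\ge0$, convergence along a sequence suffices, and \eqref{eq:integral} follows. Jensen's
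inequality then gives $\E\Psi(|Z|/\sigma)<\sqrt{1+h(1-h)/\sigma^2}$, which is \eqref{eq:gauss}.
\end{proof}

\section{The classical sums}\label{sec:sums}

\subsection{The disc of univalence}

\begin{proposition}\label{prop:disc}
The function $\phi$ extends to an injective holomorphic map of the disc $|\tau|<\rho$ into $S$.
\end{proposition}

\begin{proof}
Let $R$ be the radius of the largest disc about $0$ to which $\phi$ extends holomorphically with
values in $S$, and suppose that $R<\rho$. By \eqref{eq:phi}, the image of a radius $[0,\tau]$ satisfies
\begin{equation}\label{eq:length}
\int_{\phi([0,\tau])}|H'(s)|\,|ds|=\tfrac12\sigma^2|\tau|^2\le\tfrac12\sigma^2R^2 .
\end{equation}
We show that this keeps $\phi$ in a compact subset of $S$.

\emph{Step 1: a lower bound for $H'$.} For $c\in I$,
\[
\frac{(w-\alpha)(w-\beta)}{w-c}=w-(\alpha+\beta-c)-\frac{(c-\alpha)(\beta-c)}{w-c}.
\]
The imaginary part of this expression is $y$ times a number that is at least $1$. Summing over the
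nodes with weights $\sigma_j^2$,
\begin{equation}\label{eq:lower}
|H'(s)|\ge\frac{\sigma^2|y|}{|w-\alpha|\,|w-\beta|}.
\end{equation}

\emph{Step 2: the case $\rho=2$.} Here $I=[0,1]$ and $S$ is the whole strip. Put $\theta=\Im s$. From
$e^s=1-1/w$ we get $\sin\theta=y/|w(w-1)|$, so \eqref{eq:lower} reads $|H'|\ge\sigma^2|\sin\theta|$.
Then \eqref{eq:length} gives $1-\cos\Im\phi(\tau)\le R^2/2<2$. Thus $\phi$ stays away from the edges of
the strip.

As $\Re s\to+\infty$ or $-\infty$, $w$ tends uniformly to $0$ or $1$. At each of these two points the
rational function \eqref{eq:Hprime} has a pole or a non-zero value, because all nodes lie in $[0,1]$.
So $|H'|$ is bounded away from zero for large $|\Re s|$, and \eqref{eq:length} also bounds $\Re\phi$.

\emph{Step 3: the case $\rho=1/\ell$.} Put
\[
D(w)=\sqrt{y^2+\bigl(\ell+\operatorname{dist}(\xi,I)\bigr)^2},\qquad\Phi=\frac1{2D^2}.
\]
The function $D$ is $1$-Lipschitz and equals $\ell$ on $I$. Every point of $I$ is within distance
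$D(w)$ of $w$.

If $\alpha<\xi<\beta$, then \eqref{eq:lower} gives $|dH/dw|\ge\sigma^2|y|D^{-4}=\sigma^2|\nabla\Phi|$.
If $\xi\ge\beta$, then $\Re\frac{w-\alpha}{w-c}\ge1$ for all $c\in I$. So $|H'(s)|\ge\sigma^2/D$ and
$|dH/dw|\ge\sigma^2D^{-3}$, whereas $|d\Phi|\le D^{-3}|dw|$. The case $\xi\le\alpha$ is symmetric.

Hence $|dH|\ge\sigma^2|d\Phi|$ along every smooth path outside $I$. As $\Phi(\infty)=0$,
\eqref{eq:length} gives $D\ge1/R>\ell$ on the image of $\phi$. This inequality defines a compact
subset of $\widehat\C\setminus I$, and hence of $S$.

\emph{Step 4: continuation.} For $R/2<|\tau|<R$ we have $|H(\phi(\tau))|\ge\sigma^2R^2/8$. So in both
cases these values of $\phi$ lie in a compact subset of $S\setminus\{0\}$, and
$\phi'=\sigma^2\tau/H'(\phi)$ is bounded. Therefore $\phi$ extends continuously to $|\tau|=R$. Local
inverses of $H$ then continue it across every point of that circle, with values in $S$. This
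contradicts the choice of $R$, so $R\ge\rho$.

\emph{Step 5: injectivity.} By \eqref{eq:phi}, injectivity can fail only through
$\phi(\tau_0)=\phi(-\tau_0)$ with $\tau_0\ne0$. This common value is not $0$, so $H$ is injective near
it. Then $\phi(\tau)=\phi(-\tau)$ near $\tau_0$, and hence identically. This contradicts $\phi'(0)=1$.
\end{proof}

\subsection{The complete expansion}

\begin{theorem}\label{thm:main}
Let $X$ be a classical sum, with $\rho$ as in \eqref{eq:rho}. Put $d_0=1$ and, for $n\ge1$,
\begin{equation}\label{eq:dn}
d_n=(-1)^n(2n-3)!!\sum_{j=0}^{2n}\frac{(j-1)B_j(1-h)}{j!}\;
[s^{2n-j}]\Bigl(\frac{2H(s)}{\sigma^2s^2}\Bigr)^{1/2-n}.
\end{equation}
\begin{enumerate}
\item[(i)] The bound \eqref{eq:main} holds for every $M\ge1$.
\item[(ii)] If $\rho^2\sigma^2\ge2$ and $M=\lfloor\rho^2\sigma^2/2\rfloor$, the error in
\eqref{eq:main} is less than $16e^{-\rho^2\sigma^2/2}$.
\item[(iii)] Even for sums of independent Bernoulli variables, $\rho=2$ cannot be replaced in
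\eqref{eq:main} by a larger number, whatever absolute constant replaces the factor $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the power series of $\Psi$.} By Lemma~\ref{lem:slit} and Proposition~\ref{prop:disc},
\[
G(\tau):=-F(\phi(\tau))=\frac1\tau+\sum_{k\ge0}b_k\tau^k
\]
is injective in $0<|\tau|<\rho$. Its coefficients are real and satisfy \eqref{eq:area}. For $0<x<\rho$
the point $\phi(ix)$ is not real, because $H$ is negative there. So it stays in $S^+$, which shows
that $x_*\ge\rho$ and $\gamma(x)=\phi(ix)$. Consequently
\[
\Psi(x)=-x\,\Im G(ix)=1+\sum_{n\ge1}(-1)^nb_{2n-1}x^{2n}\qquad(0<x<\rho).
\]

\emph{Step 2: the remainder.} Since $h(1-h)\rho^2\le1$, \eqref{eq:integral} and \eqref{eq:area} show
that $\psi(u)=\Psi(\rho\sqrt u)$ satisfies the hypotheses of Lemma~\ref{lem:tauber}. Apply the lemma
at $u=Z^2/(\rho\sigma)^2$ and take expectations, using $\E Z^{2n}=(2n-1)!!$. This gives
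\eqref{eq:main} with $d_n=(-1)^n(2n-1)!!\,b_{2n-1}$.

\emph{Step 3: the coefficients.} For $k\ge1$, the substitution $s=\phi(\tau)$ gives
\[
k\,b_k=\operatorname*{Res}_{\tau=0}\frac{G'(\tau)}{\tau^k}
=\operatorname*{Res}_{s=0}\frac{-F'(s)}{s^k}\Bigl(\frac{2H(s)}{\sigma^2s^2}\Bigr)^{-k/2},
\qquad -F'(s)=\sum_{j\ge0}\frac{(j-1)B_j(1-h)}{j!}s^{j-2}.
\]
At $k=2n-1$ this is \eqref{eq:dn}, and (i) is proved. For (ii), Stirling's formula gives
$(2M-1)!!\le\sqrt2\,(2M/e)^M$. The error is therefore at most
$4\sqrt2\,e^{-M}<16e^{-\rho^2\sigma^2/2}$.

\emph{Step 4: optimality.} Suppose that \eqref{eq:main} holds for all Bernoulli sums and all $M$, with
some $\rho'>2$ and some constant $C$. Let $Y_N$ be the difference of two independent $\Bin(N,1/N)$
variables, $N\ge2$. It is a Bernoulli sum shifted by an integer. A sum of $k$ independent copies of
$Y_N$ has $h=0$ and the same coefficients $d_n$ as $Y_N$. Letting $k\to\infty$ and using (i) at order
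$M+1$, we get $|d_M|\le C(2M-1)!!\,\rho'^{-2M}$ for $Y_N$.

As $N\to\infty$ the cumulants converge, so the same bound holds for the difference of two independent
$\Poi(1)$ variables. For that law $H=\sigma^2(\cosh s-1)$ and $\tau=2\sinh(s/2)$, whence
\begin{equation}\label{eq:skellam}
G(\tau)=\frac12+\frac{\sqrt{1+\tau^2/4}}{\tau},\qquad
d_M=(2M-1)!!\,\binom{1/2}{M}\Bigl(-\frac14\Bigr)^M .
\end{equation}
Since $|\binom{1/2}M|$ is of order $M^{-3/2}$, the bound fails for large $M$.
\end{proof}

\begin{remark}\label{rem:first}
If $\varkappa_j$ is the $j$-th cumulant of $X$, then \eqref{eq:dn} gives
\[
d_1=\frac1{24}\Bigl(\frac{\varkappa_3^2}{\sigma^4}-\frac{\varkappa_4}{\sigma^2}\Bigr)-\frac{B_2(h)}2 .
\]
For the binomial law $d_1=pq/12-B_2(h)/2$, which is the correction of Frame~\cite{frame}. For
$\NB(r,p)$ we have $\rho^2\sigma^2=rq$, the effective parameter identified in \cite[Remark~5.2]{el}.
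For any Bernoulli sum with $\sigma^2\ge\frac12$, part (ii) gives an error below $16e^{-2\sigma^2}$,
however the success probabilities are distributed.
\end{remark}

\section{The four classical laws}\label{sec:four}

Now let $X$ have one of the four laws. For the hypergeometric law write $\kappa=K/N$, $\eta=n/N$,
$\bar\kappa=1-\kappa$ and $\bar\eta=1-\eta$. Following \cite[\S7]{el}, we sort the gamma arguments of
the mass function by whether they grow with the value of $X$, shrink, or stay fixed. Their values at
the mean, without the shifts, are called the \emph{entries} of the law and are counted with
multiplicity. The table also defines three numbers $v$, $V$ and $\chi$.

\begin{center}\small
\begin{tabular}{lllll}
\hline
 & $\Poi(\lambda)$ & $\Bin(N,p)$ & $\NB(r,p)$ & $\Hyp(N,K,n)$\\
\hline
growing, $\delta=1$ & $\lambda$ & $Np$ & $rq/p,\ [r/p]$ & $N\kappa\eta,\ N\bar\kappa\bar\eta$\\
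shrinking, $\delta=-1$ & & $Nq$ & & $N\kappa\bar\eta,\ N\bar\kappa\eta$\\
fixed, $\delta=0$ & & $[N]$ & $r$ & $N,\ [N\kappa],\ [N\bar\kappa],\ [N\eta],\ [N\bar\eta]$\\
\hline
$v$ & $\lambda$ & $Npq$ & $rq/p^2$ & $N\kappa\bar\kappa\eta\bar\eta$\\
$V$ & $\lambda$ & $Npq$ & $rq$ & $N\kappa\bar\kappa\eta\bar\eta$\\
$\chi$ & $1$ & $q-p$ & $1$ & $(\bar\kappa-\kappa)(\bar\eta-\eta)$\\
\hline
\end{tabular}
\end{center}

An entry $x$ has sign $\epsilon_x=-1$ if it is bracketed, and $\epsilon_x=1$ otherwise. Its shift $h_x$
is $h$, $1-h$ or $0$ according as $\delta_x$ is $1$, $-1$ or $0$. Put
\begin{equation}\label{eq:am}
\LL=\log\frac{\E|X-\mu|}{\sqrt{2v/\pi}},\qquad
a_m(h)=\frac{(-1)^m}{m(m+1)}\sum_x\epsilon_x\frac{B_{m+1}(h_x)}{x^m}.
\end{equation}
These are the normalisation and the terms of \cite[Theorem~4.2]{el_bin} and
\cite[Theorems~4.1, 5.1, 6.1]{el}. By $a_m(0)$ we mean the same expression with $h$ set to $0$ and the
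entries unchanged.

The next identity extends to all $h$ the identities found at $h=0$ in \cite{el_bin,el}, by the same
cancellation.

\begin{lemma}\label{lem:exact}
For each of the four laws, $\LL=-\sum_x\epsilon_xJ(x,h_x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:closed}, $\frac12\E|X-\mu|$ equals
\[
\frac{e^{-\lambda}\lambda^{\lambda+h}}{\Gamma(\lambda+h)},\qquad
\frac{\Gamma(N+1)\,p^{Np+h}q^{Nq+1-h}}{\Gamma(Np+h)\,\Gamma(Nq+1-h)},\qquad
\frac{\Gamma(r/p+h)\,p^{r-1}q^{rq/p+h}}{\Gamma(r)\,\Gamma(rq/p+h)}
\]
for the Poisson, binomial and negative binomial laws. Insert \eqref{eq:J} and use $J(x,1)=J(x,0)$. In
each case the elementary factors multiply to $\sqrt{v/2\pi}$.

For the hypergeometric law,
\[
\tfrac12\E|X-\mu|=\frac{K!\,(N-K)!\,n!\,(N-n)!}
{N\cdot N!\;\Gamma(N\kappa\eta+h)\,\Gamma(N\bar\kappa\bar\eta+h)\,
\Gamma(N\kappa\bar\eta+1-h)\,\Gamma(N\bar\kappa\eta+1-h)} .
\]
Here $\sum\epsilon_xx=\sum\epsilon_xx\log x=0$, so the factors $x^xe^{-x}$ cancel. The two growing
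entries have the same product as the two shrinking ones, so their remaining powers cancel as well.
What is left is $(2\pi)^{-1/2}N^{-3/2}\sqrt{K(N-K)n(N-n)}=\sqrt{v/2\pi}$.
\end{proof}

\subsection{The uniform expansion}

\begin{theorem}\label{thm:uniform}
For each of the four laws, all values of the parameters and every $M\ge2$, the bound
\eqref{eq:uniform} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact} and \eqref{eq:Jbound}, it suffices to show that $\sum_x(V/x)^M\le1$. The case
$M=2$ implies the others. For the Poisson law the sum is $1$. For the binomial and negative binomial
laws the ratios $V/x$ are $p$, $q$ and $pq$, and
\[
p^2+q^2+p^2q^2=(1-pq)^2<1 .
\]
For the hypergeometric law the nine ratios are the products of one of
$\kappa,\bar\kappa,\kappa\bar\kappa$ with one of $\eta,\bar\eta,\eta\bar\eta$. Their squares sum to
$(1-\kappa\bar\kappa)^2(1-\eta\bar\eta)^2<1$.
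\end{proof}

\begin{remark}
On the parameter compacts of \cite{el_bin,el}, $V$ is comparable to the large parameter, so
Theorem~\ref{thm:uniform} contains the four expansions proved there. It also covers every other
regime with $V\to\infty$, such as $\Hyp(N,K,n)$ with $K,n=o(N)$ and $nK/N\to\infty$. For $V\ge1$, the
choice $M=\lceil2\pi V\rceil$ gives an error $O(V^{-1/2}e^{-2\pi V})$ with an absolute constant.
\end{remark}

\subsection{The enveloping theorem}

For a function $A$ on $(0,\infty)$ define
\[
\Delta_0A=\sum_x\epsilon_xA(x),\qquad
\Delta_1A=\sum_x\epsilon_x\delta_xA(x),\qquad
\Delta_2A=\sum_x\epsilon_x\delta_x^2A(x).
\]
For a function $g$ that is locally integrable on $[0,\infty)$ and decays exponentially, define
\[
Q_m[g](x)=\frac1\pi\int_0^\infty g(xu)\,\frac{u^{m-1}}{1+u^2}\,du\qquad(m\ge1).
\]

\begin{lemma}\label{lem:signs}
Let such a $g$ be non-negative and non-increasing. For $m\ge1$ we have $\Delta_0Q_m[g]\ge0$, strictly
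if $g>0$, and $\Delta_2Q_m[g]\ge0$. For $m\ge2$, the number $\Delta_1Q_m[g]$ is zero or has the sign
of $\chi$, and it is zero if $\chi=0$.
\end{lemma}

\begin{proof}
The function $A=Q_m[g]$ is non-negative and non-increasing, and it is positive if $g>0$. As in
\cite{el}, pair each bracketed entry with a smaller unbracketed one:
\[
N>Np;\qquad r/p>rq/p;\qquad
N\kappa>N\kappa\eta,\quad N\bar\kappa>N\bar\kappa\bar\eta,\quad
N\eta>N\bar\kappa\eta,\quad N\bar\eta>N\kappa\bar\eta .
\]
In each law one unbracketed entry is left over. This proves the claim on $\Delta_0$. The only
bracketed entry with $\delta\ne0$ is $r/p$, and its partner is also growing. This proves the claim on
$\Delta_2$.

Monotonicity also settles $\Delta_1$ for the first three laws, where $\Delta_1A$ equals
\[
A(\lambda),\qquad A(Np)-A(Nq),\qquad A(rq/p)-A(r/p).
\]
For the hypergeometric law put $k(u)=u^m/(1+u^2)$, so that
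$A(x)=\pi^{-1}\int_0^\infty g(t)k(t/x)\,dt/t$. Then
\[
-xA'(x)=\frac1\pi\int_0^\infty g(xu)\,k'(u)\,du .
\]
For $m\ge2$ we have $k'\ge0$, so the right-hand side is non-increasing in $x$. Thus $A$ is a convex
function of $\log x$. Its mixed second difference
\[
\Delta_1A=A(N\kappa\eta)+A(N\bar\kappa\bar\eta)-A(N\kappa\bar\eta)-A(N\bar\kappa\eta)
\]
is therefore zero or has the sign of $\log(\bar\kappa/\kappa)\log(\bar\eta/\eta)$, which is the sign of
$\chi$. It vanishes if $\chi=0$.
\end{proof}

\begin{theorem}[Enveloping at every mean]\label{thm:envelope}
Let $X$ have one of the four laws, with any parameters. Put $\omega=1$ if $(1-2h)\chi>0$, and
$\omega=0$ otherwise. Then \eqref{eq:envelope} holds for every $M\ge1$. Consequently $\LL$ lies
strictly between $T_M$ and $T_{M+1}$.
\end{theorem}

\begin{proof}
\emph{Three kernels.} Put
\[
g_0(t)=-\log(1-e^{-2\pi t}),\quad
g_1(t)=\arctan\frac{\sin2\pi h}{e^{2\pi t}-\cos2\pi h},\quad
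g_2(t)=\frac12\log\Bigl(1+\frac{\sin^2\pi h}{\sinh^2\pi t}\Bigr).
\]
The functions $g_0$, $(1-2h)g_1$ and $g_2$ are non-negative and non-increasing. Moreover $g_0>0$, and
$g_1=0$ if $h=\frac12$. Taking real and imaginary parts in the definition of $\Lambda_h$ gives, for
every entry,
\[
\Lambda_{h_x}=g_0+i\delta_xg_1-\delta_x^2g_2 .
\]
Since $\Re\frac{\Lambda}{x-it}=\frac{x\Re\Lambda-t\Im\Lambda}{x^2+t^2}$, Lemmas~\ref{lem:binet}
and~\ref{lem:exact} yield
\begin{equation}\label{eq:three}
\LL=-\Delta_0Q_1[g_0]+\Delta_2Q_1[g_2]+\Delta_1Q_2[g_1].
\end{equation}

\emph{The terms.} Let
\[
W_m[g](x):=Q_m[g](x)+Q_{m+2}[g](x)=\frac1{\pi x^m}\int_0^\infty t^{m-1}g(t)\,dt .
\]
By the second formula of \eqref{eq:binet}, and because $g_2=0$ at $h=0$,
\begin{align*}
a_{2j-1}(0)&=-(-1)^{j-1}\Delta_0W_{2j-1}[g_0],\\
a_{2j-1}(h)-a_{2j-1}(0)&=(-1)^{j-1}\Delta_2W_{2j-1}[g_2],\\
a_{2j}(h)&=(-1)^{j-1}\Delta_1W_{2j}[g_1].
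\end{align*}

\emph{The remainder.} Apply $Q_m=W_m-Q_{m+2}$ repeatedly to the three parts of \eqref{eq:three}: $M-1$
times to the first, $M$ times to the second, and $M-1+\omega$ times to the third. The terms produced
add up to $T_M$. What remains is
\[
(-1)^M(\LL-T_M)=\Delta_0Q_{2M-1}[g_0]+\Delta_2Q_{2M+1}[g_2]
-(-1)^\omega\Delta_1Q_{2M+2\omega}[g_1].
\]

\emph{The signs.} By Lemma~\ref{lem:signs} the first term is positive and the second is non-negative.
The number $\Delta_1Q_{2M+2\omega}[g_1]$ is zero or has the sign of $(1-2h)\chi$, and it vanishes when
that product does. By the choice of $\omega$, the third term is non-negative too.
\end{proof}

\begin{remark}
Some regrouping is needed. For the Poisson law with $h\notin\{0,\frac12\}$, the terms $a_{2j}(h)$ and
$a_{2j+2}(h)$ have opposite signs, so the original series does not alternate. As an illustration of
the theorem, $\Bin(10,0.23)$ has $h=0.7$ and $\omega=0$, and to five decimals
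\[
T_2=0.01905<\LL=0.01932<T_3=0.01934 .
\]
\end{remark}

\begin{remark}\label{rem:skellam}
The enveloping of the logarithmic series does not extend to all classical sums, even at an integer
mean. For the difference of two independent Poisson variables with equal means, \eqref{eq:skellam}
gives
\[
\log\frac{\E|X|}{\sqrt{2\sigma^2/\pi}}=-\frac1{8\sigma^2}-\frac1{32\sigma^4}+O(\sigma^{-6}),
\]
and the first two terms have the same sign. The negativity of the logarithm at an integer mean does
extend, by \eqref{eq:gauss}.
\end{remark}

\section{The degenerations within the family}\label{sec:family}

The matching problem of \cite[\S8]{el} concerns the following three limits.

\begin{center}\small
\begin{tabular}{llll}
\hline
law & regime & limit law & entries that stay bounded\\
\hline
$\Bin(N,p)$ & $N\to\infty$, $Np\to\lambda$ & $\Poi(\lambda)$ & $Np$\\
$\NB(r,p)$ & $r\to\infty$, $rq\to\lambda$ & $\Poi(\lambda)$ & $rq/p$\\
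$\Hyp(N,K,n)$ & $N\to\infty$, $\kappa\to p$, $n$ fixed & $\Bin(n,p)$ &
$N\kappa\eta,\ N\bar\kappa\eta,\ [N\eta]$\\
\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:match}
In each of these limits, $V$, $\LL$ and every term $a_m(h)$ converge to the corresponding quantities
of the limit law. Thus both sides of \eqref{eq:uniform} converge to the two sides of the same
estimate for the limit law. For odd $M\ge3$, the constant $C_M$ cannot be lowered for any one of the
four families.
\end{proposition}

\begin{proof}
The convergence of $V$ is immediate. The bounded entries converge to the entries of the limit law,
with the same $\epsilon$ and $\delta$, and $h$ converges modulo $1$. The functions $J$ and $B_{m+1}$
are continuous and take equal values at the shifts $0$ and $1$. So the contributions of these entries
to $\LL$ and to $a_m(h)$ converge. Every other entry $x$ tends to infinity, and its contributions are
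$O(1/x)$ by \eqref{eq:Jbound} and \eqref{eq:am}.

For the Poisson law with integer $\lambda$ and odd $M$,
\[
\lambda^M|a_M(0)|=\frac{|B_{M+1}|}{M(M+1)}=C_M .
\]
By \eqref{eq:uniform} at order $M+1$, the left-hand side of \eqref{eq:uniform} is therefore asymptotic
to $C_M\lambda^{-M}$ as $\lambda\to\infty$ through the integers. So $C_M$ is best possible for this
family. A smaller constant for another family would pass to the Poisson law through the limits above.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The closest earlier results are those of Elezovi\'c~\cite{el_bin,el}. The terms $a_m(h)$, the
arrangement of the gamma factors and the case $h=0$ of Theorem~\ref{thm:envelope} are due to him. At a
non-integer binomial mean, \cite[Proposition~5.1]{el_bin} gives a two-sided bound of one fixed order,
with logarithmic width $O(N^{-2})$ for $p$ away from $0$ and $1$. For the local mass, termwise
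convergence of the negative binomial expansion to the Poisson one is noted in
\cite[Proposition~4.6]{el_mode}; that statement does not include a uniform remainder. The later papers
\cite{el_moments,el_centre} treat absolute moments and prescribed centres for the binomial law. Berend
and Kontorovich~\cite{bk} give leading-order bounds on the binomial mean absolute deviation for all
$p$. The combination $\sigma^2+h(1-h)$ in \eqref{eq:gauss} already appears in Frame's binomial
approximation~\cite{frame}.

For sums of unequal summands, expansions of a fixed order belong to the lattice Edgeworth theory; see
Deheuvels, Puri and Ralescu~\cite{dpr}, Mikhailov~\cite{mikhailov}, and Dolgopyat and
Hafouta~\cite{dh}. The substitution \eqref{eq:phi} is that of the saddlepoint method~\cite{daniels},
which Huang and Oosterlee~\cite{ho} applied to expectations of positive parts. General error bounds
for steepest descent, in terms of contour integrals, are due to Boyd~\cite{boyd}. We do not claim the
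existence of a fixed-order expansion as new. The contribution of Sections~\ref{sec:integral}
and~\ref{sec:sums} is the uniform disc of univalence, the resulting explicit remainder at all orders,
and the inequality \eqref{eq:gauss}. That of Sections~\ref{sec:four} and~\ref{sec:family} is the
uniform constant for the four laws and the enveloping at every mean.

We have not determined the best value of $\rho$ when negative binomial summands are present, the best
constant in place of $4$ in \eqref{eq:main}, or the best $C_M$ for even $M$. The problem of a
prescribed centre, also raised in \cite[\S8]{el}, is not treated here.

\end{document}
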